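\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wA}{\widetilde{A}}
\newcommand{\wP}{\widetilde{P}}
\newcommand{\wx}{\widetilde{x}}
\newcommand{\wy}{\widetilde{y}}

\title{Scaling random band matrices:\\ sharp concentration and the Gaussian free field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The factors that scale a large positive random matrix to be doubly stochastic are known to concentrate around those of its mean. We determine when this remains true for matrices with local structure, and what happens when it fails. We consider an $N\times N$ band matrix indexed by a $d$-dimensional torus, with $n$ nonzero entries per row. The entries are independent and bounded, with regular densities that are constant along diagonals, and the noise need not be small. We find the variance of every linear statistic of the logarithmic row factors, up to constants independent of $n$ and $N$. The scaling factors concentrate uniformly if and only if $n\gg N^{1/3}$ when $d=1$, and if and only if $n\gg\log N$ when $d\geq2$, and we give the sharp rate. At fixed bandwidth their logarithms converge to a Gaussian field, which is the Gaussian free field when the entries are identically distributed. The infinite matrix has stationary scaling factors if and only if $d\geq3$. The proofs rest on a super-exponential tail bound for the logarithms of the scaled entries, which requires no spectral gap.
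\end{abstract}

\section{Introduction}
Matrix scaling asks for positive weights on the rows and columns of a nonnegative matrix that bring its row and column sums to given values; see~\cite{idel} for its history. We treat the doubly-stochastic case. The diagonal matrix built from a vector $\mathbf{v}$ is written $D(\mathbf{v})$.

\begin{defn}[Matrix scaling]
Positive vectors $\mathbf{x},\mathbf{y}$ are \textit{scaling factors} of a nonnegative square matrix $A$ if every row and every column of $P=D(\mathbf{x})AD(\mathbf{y})$ sums to $1$.
\end{defn}

The following case of the Sinkhorn--Knopp theorem covers the finite matrices that we study.

\begin{thm}[Existence and uniqueness~\cite{sk}]\label{thm:sk}
An irreducible nonnegative matrix with a positive diagonal has scaling factors. They are unique up to replacing $(\mathbf{x},\mathbf{y})$ by $(t\mathbf{x},t^{-1}\mathbf{y})$ with $t>0$.
\end{thm}

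In applications, from estimating transition probabilities~\cite{sinkhorn} to normalizing count data~\cite{lzk}, one scales a noisy observation $\wA$ of the matrix $A=\E[\wA]$. Landa~\cite{landa} asked how the noise affects the result when the matrix is large and the entrywise errors are not small. For independent entries in a fixed interval $[a,b]\subset(0,\infty)$, he showed that the scaling factors of $\wA$ and $A$ agree to relative error $\mathcal{O}(\sqrt{\log N/N})$. He obtained the same rate for the scaled matrices in operator norm. Duan, Lyu and Powell~\cite{dlp} extended the concentration of the factors to sub-exponential entries with a positive mean of bounded dynamic range. They also proved a central limit theorem for the scaling factors of an average of many independent copies of $\wA$.

Both works use stability estimates in which every two rows must overlap. This excludes local matrices, such as the transition counts of a chain with short steps or a truncated kernel on the pixels of an image. The spectral criteria of Kwok, Lau and Ramachandran~\cite{klr} and of He~\cite{he} allow sparse matrices, but they need the spectral gap to dominate the imbalance in the row and column sums. For a noisy band of width $W$ on a cycle, these two quantities are of order $(W/N)^2$ and at least $W^{-1/2}$, so the criteria require $W\gtrsim N^{4/5}$. They leave open whether the errors in narrower bands average out or accumulate.

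We answer this question for random band matrices of every bandwidth and in every dimension. We first show that the scaled entries stay comparable to one another, with super-exponential tails (Theorem~\ref{thm:entries}). We deduce two-sided bounds on the fluctuations of the scaling factors (Theorem~\ref{thm:variance}), and the sharp threshold and rate for uniform concentration (Theorem~\ref{thm:rate}). We then fix the bandwidth, so that the problem remains nonlinear in the limit. In this regime we show that stationary scaling factors exist exactly when $d\geq3$ (Theorem~\ref{thm:infinite}), and we identify the Gaussian limit of the logarithmic factors (Theorem~\ref{thm:clt}). Section~\ref{sec:examples} contains examples and Section~\ref{sec:proofs} the proofs.

Our approach treats the logarithmic scaling factors as a corrector in stochastic homogenization, and several of our tools come from that subject. These are variance bounds by differentiation in the noise~\cite{ns,go}, regularity by iteration down from large scales~\cite{as}, the splitting of stationary fields into gradients and circulations~\cite{jko}, and a martingale approach to Gaussian limits~\cite{bsw}. Free-field limits are known for correctors of linear uniformly elliptic equations~\cite{mn,akm}, and optimal corrector bounds are known for uniformly monotone nonlinear ones~\cite{fn}. Those results do not apply here. Matrix scaling minimizes a sum of terms $e^{\xi+t}-t$, which grow only linearly as $t\to-\infty$ and whose second derivative decays exponentially. Controlling this degeneracy for noise of arbitrary strength is the main new step.

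\section{Main results}
Rows and columns are indexed by $\T=(\Z/L\Z)^d$, so $N=L^d$. Let $S=\{-W,\dots,W\}^d$ with $3\leq 2W+1\leq L$, put $n=|S|$, and write $i\sim j$ if $j-i\in S$. The following is assumed throughout.

\begin{assump}\label{as}
We have $\wA_{i,j}=e^{\xi_{i,j}}$ for $i\sim j$ and $\wA_{i,j}=0$ otherwise. The $\xi_{i,j}$ are independent, and the law of $\xi_{i,j}$ depends only on $j-i$. Each law is supported on a subinterval of $[-K,K]$, where it has a $K$-Lipschitz density with values in $[1/K,K]$.
\end{assump}

Here $K\geq1$ is arbitrary. For example, the entries may be uniform on any interval $[a,b]\subset(0,\infty)$, and may be multiplied by a bounded positive kernel depending on $j-i$. When $L=2W+1$ the matrix is positive. Unlike~\cite{landa,dlp}, we do require densities, translation invariance in law, and unit row and column sums.

All row and column sums of $A=\E[\wA]$ have a common value $\mu$. Hence $A$ has the scaling factors $x_i=1$, $y_j=1/\mu$, and $P=A/\mu$. Let $(\widetilde{\mathbf{x}},\widetilde{\mathbf{y}})$ be the scaling factors of $\wA$ with $\prod_i\wx_i=1$, and let $\wP$ be the scaled matrix.

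Unless stated otherwise, $c,C,\gamma$ are positive constants depending only on $d$ and $K$, and $C_q$ may also depend on $q$. We write $X\asymp Y$ if $cY\leq X\leq CY$.

\subsection{Boundedness of the scaled entries}
For a positive matrix, bounds on the scaled entries follow at once from the scaling equations~\cite[Lemma~2]{landa}. The next theorem takes their place for band matrices.

\begin{thm}[Boundedness of the scaled entries]\label{thm:entries}
For all $i\sim j$ and $t\geq C$,
\begin{equation}\label{eq:tail}
\Pr\big\{|\log(n\wP_{i,j})|>t\big\}\leq C\exp\big(-c\,n\,t^{1+\gamma}\big).
\end{equation}
If $d=1$, then $|\log(n\wP_{i,j})|\leq C$ for every realization.
\end{thm}

It matters that the exponent exceeds $1$, because this gives $n\wP_{i,j}$ bounded negative moments of all orders even when $W=1$ and $K$ is large.

The proof, in Section~\ref{sec:pf-entries}, regards $\wP$ as a Markov chain. Averages of its drift over cubes concentrate, since $\wP$ is a $1$-Lipschitz function of $\xi$. Small averaged drift then lets us pass a bound on the variation of $\log\widetilde{\mathbf{x}}$ from each scale to the next smaller one. A related principle, that an incompressible flow with small mean drift cannot trap a weak swimmer, appears in~\cite{bin}.

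\subsection{Concentration of the scaling factors and of the scaled matrix}
For $g:\T\to\R$, let $\partial_kg(i)=g(i+e_k)-g(i)$ and $\nabla=(\partial_1,\dots,\partial_d)$, and let $\nabla^*$ be the adjoint. For $f:\T\to\R$ with zero sum, put $\|f\|_{-1}^2=\langle f,(\nabla^*\nabla)^{-1}f\rangle$.

\begin{thm}[Fluctuations of the scaling factors]\label{thm:variance}
Let $f$ have zero sum and let $F=\sum_if_i\log\wx_i$. Then $\E F=0$, $\|F\|_{L^q}\leq C_q\|F\|_{L^2}$ for all $q\geq2$, and
\begin{equation}\label{eq:variance}
\E F^2\asymp\frac1n\Big(\|f\|_2^2+\frac{\|f\|_{-1}^2}{W^2}\Big).
\end{equation}
In particular,
\begin{equation}\label{eq:pointwise}
\E(\log\wx_i)^2\asymp
\begin{cases}
1/n+N/n^3,&d=1,\\
1/n+(\log N)/n^2,&d=2,\\
1/n,&d\geq3.
\end{cases}
\end{equation}
\end{thm}

The first term in~\eqref{eq:variance} comes from the noise in individual row sums, and the second from its accumulation across the matrix. The proof is in Sections~\ref{sec:currents} and~\ref{sec:pf-variance}.

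We measure the uniform error by
\[
\mathcal{E}=\max_{i,j\in\T}\Big|\log\frac{\wx_i\wy_j}{x_iy_j}\Big|,
\]
which does not depend on how the factors are normalized. When small, it is comparable to the relative error of~\cite{landa} under the best normalization.

\begin{thm}[Sharp rate and threshold]\label{thm:rate}
If $n\geq\log N$, then
\begin{equation}\label{eq:rate}
\E\,\mathcal{E}\asymp\sqrt{\frac{\log N}{n}}+\mathbf{1}_{\{d=1\}}\sqrt{\frac{N}{n^3}},
\qquad\qquad
\E\|\wP-P\|_2\leq\frac{C}{\sqrt n}.
\end{equation}
Along any sequence with $N\to\infty$ and $d,K$ fixed, $\mathcal{E}\to0$ in probability if and only if $n/N^{1/3}\to\infty$ when $d=1$, and if and only if $n/\log N\to\infty$ when $d\geq2$.
\end{thm}

Taking $n=N$ confirms, under Assumption~\ref{as}, two conclusions that~\cite{landa} drew from simulations. The factor $\sqrt{\log N}$ is necessary for the scaling factors, and it is unnecessary for the operator norm. When $d=1$ and $\log N\leq n\ll N^{1/3}$, the scaled matrix concentrates although the scaling factors do not. The proof is in Section~\ref{sec:pf-rate}.

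\subsection{Asymptotic behavior at fixed bandwidth}
We now fix $W$ and the laws of the entries, and let $L\to\infty$. Assumption~\ref{as} also defines an infinite matrix indexed by $\Z^d$. We build all the finite matrices from it, by keeping the rows in $Q_L=(-L/2,L/2]^d\cap\Z^d$ and reducing column indices modulo $L$.

Random scaling factors of the infinite matrix are called \textit{stationary} if their joint law with the matrix is invariant under translations of $\Z^d$. No moment condition is imposed.

\begin{thm}[Scaling the infinite matrix]\label{thm:infinite}
The entries of $\wP$ converge in $L^2$ to those of a doubly-stochastic scaling $P^\infty$ of the infinite matrix. Stationary scaling factors exist if and only if $d\geq3$. In that case all of them produce $P^\infty$, and $\log\wx_i$, $\log\wy_j$ converge in $L^2$ to the logarithms of one such pair.
\end{thm}

\begin{thm}[Gaussian limit]\label{thm:clt}
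There are positive definite matrices $\mathbf{a},\Sigma\in\R^{d\times d}$ with the following property. For $f$ with zero sum, let $g$ solve $\nabla^*\mathbf{a}\nabla g=f$ and put $\sigma(f)^2=\sum_i\nabla g(i)\cdot\Sigma\nabla g(i)$. If $f=f^{(L)}\neq0$ satisfies $\|f\|_2/\|f\|_{-1}\to0$, then
\[
\frac{1}{\sigma(f)}\sum_if_i\log\wx_i\longrightarrow\mathcal{N}(0,1)
\]
in distribution and with all moments. If the entries in the band are identically distributed, then $\mathbf{a}$ and $\Sigma$ are multiples of the identity, so that $\sigma(f)=\sigma_0\|f\|_{-1}$ for some $\sigma_0>0$.
\end{thm}

\begin{cor}[Gaussian free field]\label{cor:gff}
Let $\varphi$ be a smooth function on $\R^d/\Z^d$ with zero mean, and let $\psi$ solve $-\operatorname{div}(\mathbf{a}\nabla\psi)=\varphi$. Then
\[
L^{-d/2-1}\sum_i\varphi(i/L)\log\wx_i\longrightarrow\mathcal{N}\Big(0,\int\nabla\psi\cdot\Sigma\nabla\psi\Big).
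\]
For identically distributed entries, the limiting field is $\sigma_0$ times the Gaussian free field on the torus.
\end{cor}
\begin{proof}
Take $f$ to be $L^{-d/2-1}\varphi(\cdot/L)$ minus its average. Subtracting the average does not change the statistic, because $\sum_i\log\wx_i=0$. Fourier expansion shows that $\|f\|_2=\mathcal{O}(1/L)$ and that $\sigma(f)^2$ tends to the stated integral. Joint convergence for several test functions follows by linearity.
\end{proof}

Theorem~\ref{thm:infinite} is proved in Section~\ref{sec:pf-infinite}, and Theorem~\ref{thm:clt} in Sections~\ref{sec:homog} and~\ref{sec:pf-clt}.

\section{Examples}\label{sec:examples}
Let the entries in the band be uniform on $[1,2]$. Theorems~\ref{thm:variance} and~\ref{thm:rate} give the following necessary and sufficient conditions for convergence in probability to the scaling factors of $A$.
\begin{center}
\begin{tabular}{l|ccc}
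&$d=1$&$d=2$&$d\geq3$\\\hline
one factor $\wx_i$&$n\gg N^{1/3}$&$n\gg\sqrt{\log N}$&$n\gg1$\\
all factors at once&$n\gg N^{1/3}$&$n\gg\log N$&$n\gg\log N$
\end{tabular}
\end{center}

Now take $W=1$. For $d=1$ the matrix is periodic tridiagonal. By Theorem~\ref{thm:clt}, the finite-dimensional distributions of $N^{-1/2}\log(\wx_{\lfloor tN\rfloor}/\wx_0)$ converge to those of $\sigma_0$ times a Brownian bridge. Thus the scaling factors differ by amounts exponential in $\sqrt N$, although the row sums of $\wA$ differ by at most a factor of $2$.

For $d=2$ the matrix links each pixel of an image to a $3\times3$ window. Corollary~\ref{cor:gff} says that $\log\widetilde{\mathbf{x}}$ itself, without renormalization, converges to a multiple of the planar free field. Since $\|\delta_i-1/N\|_{-1}^2\sim(\log N)/(4\pi)$, we also obtain $\log\wx_i/\sqrt{\log N}\to\mathcal{N}(0,\sigma_0^2/(4\pi))$.

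\section{Proofs}\label{sec:proofs}

\subsection{Notation and preliminary lemmas}
A \textit{band matrix} is a matrix supported on the pairs $e=(i,j)$ with $i\sim j$. Its \textit{margins} are its row and column sums. Products and quotients of band matrices are taken entrywise, and a sum without an index runs over the band. Put
\[
u_i=\log\wx_i,\qquad v_j=\log(n\wy_j),\qquad\eta_{i,j}=u_i+v_j,\qquad p=n\wP=e^{\xi+\eta}.
\]
Then $0<p\leq n$, and $p$ has average $1$ over the band in each row and each column.

Let $\mathcal{G}$ be the space of band matrices of the form $\alpha_i+\beta_j$. Its orthogonal complement consists of the band matrices with zero margins. Let $\Pi_0$ and $\Pi$ be the projections onto $\mathcal{G}$ that are orthogonal for the inner products $\sum hh'$ and $\sum phh'$, respectively. Define
\[
\|h\|_*=\|\Pi_0h\|_F,\qquad\qquad I_h=p\,\Pi(h/p).
\]
Thus $\|h\|_*$ is the least Frobenius norm of a band matrix with the margins of $h$. The matrix $I_h$ has the margins of $h$ and depends on $h$ only through them. It is the electrical current with these sources in the network with conductances $p$. By Pythagoras' theorem, every $G\in\mathcal{G}$ satisfies
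\begin{equation}\label{eq:pyth}
\sum\frac{(h-pG)^2}{p}=\sum\frac{(h-I_h)^2}{p}+\sum\frac{(I_h-pG)^2}{p}.
\end{equation}
In particular, $\sum I_h^2/p\leq\sum h^2/p$.

\begin{lem}[Dependence on the noise]\label{lem:diff}
The map $\xi\mapsto\eta$ is smooth, and the Jacobian of $\xi\mapsto p$ has norm at most $\max p$. For a deterministic band matrix $h$,
\[
\nabla_\xi\langle h,\eta\rangle=-I_h,\qquad\qquad\|\nabla_\xi\langle h,\wP\rangle\|_F^2\leq\sum\wP h^2.
\]
\end{lem}
\begin{proof}
The scaling equations say that $p-1\perp\mathcal{G}$. So $\eta$ minimizes $\sum(e^{\xi+\eta}-\eta)$ over $\mathcal{G}$. The Hessian is positive definite, and smoothness follows from the implicit function theorem. Differentiating gives $p(\dot\xi+\dot\eta)\perp\mathcal{G}$, that is, $\dot\eta=-\Pi\dot\xi$ and $\dot p=p(\dot\xi-\Pi\dot\xi)$. The claims follow because $\Pi$ and $\mathrm{Id}-\Pi$ are self-adjoint contractions for the weighted inner product, and $\wP\leq1$.
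\end{proof}

By the quantile transform, each $\xi_e$ is a $K$-Lipschitz function of a standard Gaussian variable. The Maurey--Pisier inequality~\cite{pisier} therefore gives, for Lipschitz $F$ and $q\geq2$,
\begin{equation}\label{eq:pisier}
\|F-\E F\|_{L^q}\leq C\sqrt q\,\big\|\,\|\nabla_\xi F\|_F\big\|_{L^q}.
\end{equation}
If $\|\nabla_\xi F\|_F\leq\sigma$ everywhere, then $\Pr\{|F-\E F|>t\}\leq2e^{-ct^2/\sigma^2}$.

When convenient, we extend vectors and band matrices periodically to $\Z^d$, keeping the band $j-i\in S$. This preserves margins. Let $B(r)=\{i\in\Z^d:|i|_\infty\leq rW\}$. Fix a smooth $\zeta:\R^d\to[0,1]$ that equals $1$ on $[-\frac54,\frac54]^d$ and vanishes outside $[-\frac74,\frac74]^d$. The \textit{cutoff at scale} $r\geq8$ is $\chi_i=\zeta(i/(rW))$. For $i\sim j$ we have $|\chi_j-\chi_i|\leq C/r$. Moreover, $\chi_i=\chi_j=1$ if $i\in B(r)$, and $\chi_i=\chi_j=0$ if $|i|_\infty\geq2rW$. If a band matrix $Z$ has zero margins, then for all functions $\phi,\phi'$,
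\begin{equation}\label{eq:cutoff}
\sum\chi_jZ_{i,j}(\phi_i-\phi'_j)=\sum Z_{i,j}(\chi_j-\chi_i)\phi_i.
\end{equation}
We write $\alpha_U$ for the average of a function $\alpha$ over a set $U$.

\begin{lem}[Poincar\'e inequality]\label{lem:poincare}
Let $\alpha,\beta:\Z^d\to\R$, $H_i=n^{-1}\sum_{j\sim i}|\alpha_i+\beta_j|$, $q\in\{1,2\}$, and let $r\geq1$ be an integer. Let $U$ be a rectangular box with sides at most $5rW$, or, if $d\geq2$, the shell $B(2r)\setminus B(r)$. Then
\[
\sum_{i\in U}|\alpha_i-\alpha_U|^q\leq Cr^q\sum_{i\in U}H_i^q.
\]
\end{lem}
\begin{proof}
Rows $i,i'$ with $|i-i'|_\infty\leq W$ share at least $2^{-d}n$ columns. Averaging over these columns gives $|\alpha_i-\alpha_{i'}|\leq2^d(H_i+H_{i'})$.

Let $U$ be a box and $z\in U-U$. If $i,i+z\in U$, the points $i+\lfloor tz/(5r)\rfloor$, $t=0,\dots,5r$, stay in $U$ and have steps of size at most $W$. So the sum of $|\alpha_i-\alpha_{i+z}|^q$ over such $i$ is at most $Cr^q\sum_UH^q$. There are at most $2^d|U|$ values of $z$, and Jensen's inequality gives the claim.

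The shell is the union of the $2d$ boxes $\{i\in B(2r):\pm i_k>rW\}$. Two boxes with different $k$ overlap in a fixed fraction of their volume, so their averages differ by at most $Cr(|U|^{-1}\sum_UH^q)^{1/q}$. For $d\geq2$ these overlaps connect all the boxes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entries}}\label{sec:pf-entries}
Since $|\xi|\leq K$, translation invariance reduces the theorem to bounding $|\eta_{0,j}|$ for $j\sim0$. We work on $\Z^d$ and define
\[
H_i=\frac1n\sum_{j\sim i}|\eta_{i,j}|,\qquad H'_j=\frac1n\sum_{i\sim j}|\eta_{i,j}|,\qquad V(r)=\frac1n\sum_{i\in B(r)}H_i.
\]

\subsubsection{Reducing to a bound on $V(8)$}
Adding a constant to $u$ and subtracting it from $v$ leaves $\eta$ unchanged, so in this step we may assume $u_{B(8)}=0$. Lemma~\ref{lem:poincare} gives $n^{-1}\sum_{B(8)}|u_i|\leq CV(8)$. Since $|v_j|\leq H'_j+n^{-1}\sum_{i\sim j}|u_i|$, we also have $n^{-1}\sum_{B(7)}|v_j|\leq CV(8)$.

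By Jensen's inequality, $\log p=\xi+\eta$ has nonpositive average in every row and column. Hence $u,v\leq K+CV(8)$ on $B(6)$. Inserting these bounds into the scaling equations gives $u,v\geq-2K-CV(8)$ on $B(5)$. Therefore
\begin{equation}\label{eq:sup}
\max_{j\sim0}|\eta_{0,j}|\leq C+CV(8).
\end{equation}

\subsubsection{An energy inequality}
For $s\in S$ let $\bar p_s=N^{-1}\sum_{i\in\T}p_{i,i+s}$, and let $\bar\eta=u_\T+v_\T$. The average of $\eta$ along each diagonal is $\bar\eta$. By double stochasticity, the average of $p\eta$ over the band is also $\bar\eta$. The average of $\log p$ is nonpositive and that of $p\log p$ is nonnegative, so $|\bar\eta|\leq K$. Jensen's inequality along the diagonals now gives
\begin{equation}\label{eq:pbar}
\bar p_s\geq e^{-2K},\qquad\qquad\frac1n\sum_s\bar p_s\log\bar p_s\leq2K.
\end{equation}

Regard $\bar p$ as the band matrix with entries $\bar p_{j-i}$. It has the same margins as $p$. For a given entry let $t=\log(p/\bar p)$, so that $\eta=t-\xi+\log\bar p$. Using $(e^t-1)t\geq|t|-1$, we get
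\[
(p-\bar p)\eta\geq e^{-2K}(|t|-1)-K(p+\bar p)-2Kp-\bar p\log\bar p,
\qquad|t|\geq|\eta|-3K-\bar p.
\]
Averaging over column $j$ and using~\eqref{eq:pbar} gives $n^{-1}\sum_{i\sim j}(p-\bar p)_{i,j}\eta_{i,j}\geq cH'_j-C$.

Let $r\geq8$ be a power of $2$. Multiply the last inequality by $\chi_j$, sum over $j$, and apply~\eqref{eq:cutoff}. This yields
\begin{equation}\label{eq:cacc}
V(r)\leq Cr^d+\frac Cn\Big|\sum_ib_iu_i\Big|,\qquad\qquad b_i=\frac1n\sum_{j\sim i}(p-\bar p)_{i,j}(\chi_j-\chi_i).
\end{equation}
Here $\sum_ib_i=0$ and $|b_i|\leq C/r$, and $b_i=0$ unless $rW<|i|_\infty<2rW$. By Taylor's formula,
\begin{equation}\label{eq:drift}
b_i=\frac1r\nabla\zeta\Big(\frac{i}{rW}\Big)\cdot J_i+\mathcal{O}(r^{-2}),\qquad\qquad J_i=\frac1{nW}\sum_s(p_{i,i+s}-\bar p_s)\,s.
\end{equation}
The vector $J_i$ is the centered drift at $i$, and $|J_i|_\infty\leq2$.

\subsubsection{Passing from large scales to small scales}
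Let $\varepsilon\leq1/8$ be a negative power of $2$, and let $r\geq1/\varepsilon$. Partition $[-2rW,2rW)^d$ into $(4/\varepsilon)^d$ cubes $Q$ of side $\rho=\varepsilon rW$. Call the scale $r$ \textit{good} if $|J_Q|_\infty\leq\varepsilon$ for all of them.

At a good scale,~\eqref{eq:drift} gives $|b_Q|\leq C\varepsilon/r$. Applying Lemma~\ref{lem:poincare} to each $Q$ and to $B(2r)$, we obtain
\[
\Big|\sum_ib_iu_i\Big|\leq\sum_Q\Big(\frac Cr\sum_{i\in Q}|u_i-u_Q|+\frac{C\varepsilon}{r}|Q|\,|u_Q-u_{B(2r)}|\Big)\leq C\varepsilon nV(2r).
\]
So $V(r)\leq C_1r^d+C_1\varepsilon V(2r)$, where $C_1$ does not depend on $\varepsilon$. Fix $\varepsilon$ with $C_1\varepsilon\leq2^{-d-1}$. Then
\[
\frac{V(r)}{r^d}\leq C_1+\frac12\,\frac{V(2r)}{(2r)^d}.
\]
For each realization, $V(r)/r^d$ is bounded in $r$ by periodicity. Iterating to infinity shows that
\begin{equation}\label{eq:large}
V(R)\leq2C_1R^d\quad\text{if all dyadic scales $r\geq R$ are good.}
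\end{equation}

Suppose $d\geq2$. At any scale, good or not,~\eqref{eq:cacc} and Lemma~\ref{lem:poincare} on the shell give $V(r)\leq Cr^d+C(V(2r)-V(r))$. As in Widman's hole-filling argument~\cite{widman}, we rearrange this as $V(r)\leq2^{-\kappa}V(2r)+Cr^d$ with $\kappa=\kappa(d,K)\in(0,1]$. Under the hypothesis of~\eqref{eq:large}, iteration from $8$ to $R$ gives
\begin{equation}\label{eq:small}
V(8)\leq CR^{-\kappa}V(R)+CR^{d-\kappa}\leq CR^{d-\kappa}.
\end{equation}

\subsubsection{The probability of a bad scale}
Let $Q$ be a cube of side $\rho$, and let $\nu$ be the image on $\T$ of the uniform distribution on $Q$. The $k$th coordinate of $J_Q$ equals $\langle h,\wP\rangle$, where $h_{i,i+s}=(\nu_i-1/N)s_k/W$. It has mean zero by translation invariance. By Lemma~\ref{lem:diff}, its gradient has squared norm at most
\[
\sum_i(\nu_i-1/N)^2\leq\max_i\nu_i\leq2^d\min(\rho,L)^{-d}.
\]
Also $|J_Q|_\infty\leq\sum_i|\nu_i-1/N|\leq CL/\rho$, so $|J_Q|_\infty>\varepsilon$ is possible only if $\rho\leq CL/\varepsilon$. Gaussian concentration therefore shows that scale $r$ is bad with probability at most $Ce^{-c\rho^d}\leq Ce^{-c'nr^d}$.

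For $d\geq2$, sum this over dyadic $r\geq R$ and use~\eqref{eq:sup} and~\eqref{eq:small}. We get
\[
\Pr\big\{\max_{j\sim0}|\eta_{0,j}|>CR^{d-\kappa}\big\}\leq Ce^{-cnR^d},
\]
which is~\eqref{eq:tail} with $1+\gamma=d/(d-\kappa)$.

For $d=1$, double stochasticity implies that the net flux $\sum_{i\leq k<j}\wP_{i,j}-\sum_{j\leq k<i}\wP_{i,j}$ does not depend on $k$. The sum $\sum_{i\in Q}\sum_ss\wP_{i,i+s}$ differs from $\rho$ times this flux by $\mathcal{O}(W^2)$, since only rows within distance $W$ of the ends of $Q$ contribute to the difference. Letting $\rho\to\infty$ identifies the flux as $n^{-1}\sum_ss\bar p_s$. Hence $|J_Q|\leq CW/\rho$, and every scale $r\geq C/\varepsilon^2$ is good. Now~\eqref{eq:sup} and~\eqref{eq:large} give the deterministic bound. \qed

\subsection{A lemma supporting the proof of Theorem~\ref{thm:variance}}\label{sec:currents}
Theorem~\ref{thm:entries} gives $\|e^{|\eta_e|}\|_{L^q}\leq C_q$ for every $q$. We use this without comment when applying H\"older's inequality.

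Let $\Lambda=\max\{|\eta_{i,j}|:i\in B(e^n),\ j\sim i\}$. This is a maximum of at most $e^{Cn}$ terms, so $\Pr\{\Lambda>t\}\leq\exp(-cnt^{1+\gamma})$ for $t\geq C$. Consequently, for a constant $C_0$,
\begin{equation}\label{eq:Lambda}
\Pr\{\Lambda>C_0\}\leq e^{-n},\qquad\qquad\|e^\Lambda\|_{L^{2n}}\leq C.
\end{equation}
Put $\hat p=n\wA/\mu$. Its entries are independent and lie in $[c,C]$.

\begin{lem}[Size of currents]\label{lem:currents}
For every $q\geq2$, every entry $e$, and every deterministic band matrix $h$,
\[
\|\hat p_e/p_e-1\|_{L^q}\leq\frac{C_q}{\sqrt n},\qquad\qquad\big\|\,\|I_h\|_F\big\|_{L^q}\leq C_q\|h\|_*.
\]
\end{lem}
\begin{proof}
\textit{Step 1: local sources.} Let $h$ be supported in the rows of $B(1)$, and write $I=I_h$. We claim that $\|\,\|I\|_F\|_{L^q}\leq C_q\|h\|_F$. If $d=1$, then $p\asymp1$ and this follows from~\eqref{eq:pyth}. Let $d\geq2$.

We always have $\|I\|_F^2\leq n\sum h^2/p$. By~\eqref{eq:Lambda} and H\"older's inequality, this suffices on the event $\Lambda>C_0$. So assume $\Lambda\leq C_0$. If $B(e^n)$ covers $\T$, then again $p\asymp1$. Otherwise $B(e^n)$ embeds in $\T$, and we set
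\[
\mathcal{R}(r)=\sum_{i\in\T\setminus B(r)}\ \sum_{j\sim i}I_{i,j}^2/p_{i,j}.
\]
Fix a dyadic $r\in[8,e^n/4]$. Write $I_{i,j}=p_{i,j}(\alpha_i+\beta_j)$, where $\alpha$ has mean zero on $U=B(2r)\setminus B(r)$. The margins of $I$ vanish wherever $\chi\neq1$. As in~\eqref{eq:cutoff}, and then by Cauchy--Schwarz,
\begin{align*}
\mathcal{R}(2r)&\leq\sum(1-\chi_j)I_{i,j}(\alpha_i+\beta_j)=\sum I_{i,j}(\chi_i-\chi_j)\alpha_i\\
&\leq\frac Cr\big(\mathcal{R}(r)-\mathcal{R}(2r)\big)^{1/2}\Big(n\sum_{i\in U}\alpha_i^2\Big)^{1/2}\leq C\big(\mathcal{R}(r)-\mathcal{R}(2r)\big).
\end{align*}
The last step uses Lemma~\ref{lem:poincare} and the bound $p\geq c$ in the rows of $U$. Thus $\mathcal{R}$ decreases by a fixed factor at each of at least $n-5$ scales, and $\mathcal{R}(e^n)\leq Ce^{-cn}\sum I^2/p$. Since $p\leq C$ in the rows of $B(e^n)$ and $p\leq n$ elsewhere,
\[
\|I\|_F^2\leq C(1+ne^{-cn})\sum I^2/p\leq C\|h\|_F^2.
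\]

\textit{Step 2: single entries.} If $|i-i'|_\infty\leq W$, then $u_i-u_{i'}$ is the average of $\eta_{i,j}-\eta_{i',j}$ over at least $2^{-d}n$ common columns. So it equals $\langle h,\eta\rangle$ with $\|h\|_F^2\leq C/n$, and it has mean zero. Step~1, translation invariance and~\eqref{eq:pisier} give $\|u_i-u_{i'}\|_{L^q}\leq C_qn^{-1/2}$. The triangle inequality extends this to $|i-i'|_\infty\leq2W$.

For all $i,j\in\T$, the equation for column $j$ can be written as
\begin{equation}\label{eq:column}
\frac{1}{\mu\wx_i\wy_j}=\sum_{i'\sim j}\frac{\wA_{i',j}}{\mu}\,e^{u_{i'}-u_i}.
\end{equation}
For $i\sim j$ the left side is $\hat p_{i,j}/p_{i,j}$, and $|u_{i'}-u_i|\leq|\eta_{i',j}|+|\eta_{i,j}|$. The first claim now follows from $|e^t-1|\leq|t|e^{|t|}$ and Hoeffding's inequality for the column sum of $\wA$.

We also record that the matrix $\mathbf{1}_e$ with a single unit entry satisfies $\|\mathbf{1}_e\|_*^2\leq C/n$. To see this, spread the unit evenly over its column, and restore the row sums by averaging the matrices $h$ that represent $u_i-u_{i'}$ for $i'\sim j$.

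\textit{Step 3: general sources.} Assume $\|h\|_F=\|h\|_*$. Let $G$ be the projection of $h/\E\hat p$ onto $\mathcal{G}$ for the weights $\E\hat p$. Then $G$ is deterministic, $(\E\hat p)G$ has the margins of $h$, and $\|G\|_F\leq C\|h\|_*$.

Put $Z=\Pi_0((\hat p-\E\hat p)G)$. Each $Z_e$ is a sum of independent bounded centered terms, so Hoeffding's inequality gives
\[
\sum_e\|Z_e\|_{L^{2q}}^2\leq C_q\sum_{e,e'}\Pi_0(e,e')^2G_{e'}^2=C_q\sum_{e'}\|\mathbf{1}_{e'}\|_*^2G_{e'}^2\leq\frac{C_q}{n}\|G\|_F^2.
\]
The matrix $\hat pG-Z$ has the margins of $h$. Applying~\eqref{eq:pyth} to it and using $p\leq n$, we get
\[
\|I_h-pG\|_F^2\leq n\sum\frac{((\hat p-p)G-Z)^2}{p}.
\]
By Step~2 and the bound on $Z$, the right side has $L^{q/2}$ norm at most $C_q\|G\|_F^2$. The same bound holds for $\|pG\|_F^2$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:variance}}\label{sec:pf-variance}
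Translation invariance gives $\E F=0$. Let $\mathsf{S}$ be the operator that averages over translations by $S$. The matrix $h_{i,j}=\alpha_i+\beta_j$ has row sums $f$ and zero column sums when $\beta=-\mathsf{S}\alpha$ and $n(1-\mathsf{S}^2)\alpha=f$. For this $h$,
\[
F=\langle h,\eta\rangle,\qquad\qquad\|h\|_*^2=\langle f,\alpha\rangle=n^{-1}\langle f,(1-\mathsf{S}^2)^{-1}f\rangle.
\]
The Fourier symbol of $\mathsf{S}$ at $t\in[-\pi,\pi]^d$ is $\prod_k\lambda(t_k)$, where $\lambda(t)=\sin((W+\frac12)t)/((2W+1)\sin\frac t2)$. We have $1-\lambda(t)^2\asymp W^2t^2$ for $|t|\leq\pi/(2W)$, and $\lambda(t)^2\leq1/2$ for $\pi/(2W)\leq|t|\leq\pi$. So the symbol of $1-\mathsf{S}^2$ is comparable to $\min(1,W^2|t|^2)$, and $\|h\|_*^2$ is comparable to the right side of~\eqref{eq:variance}.

Lemmas~\ref{lem:diff} and~\ref{lem:currents}, together with~\eqref{eq:pisier}, give $\|F\|_{L^q}\leq C_q\|h\|_*$. It remains to show that $\E F^2\geq c\|h\|_*^2$.

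Let $\varrho_e$ be the density of $\xi_e$, and let $\delta\in(0,1)$. Let $w_e(t)$ be the minimum of $1$ and $\delta^{-1}$ times the distance from $t$ to the endpoints of the support. The variables $Y_e=-((w_e\varrho_e)'/\varrho_e)(\xi_e)$ are independent, centered, and bounded by $C/\delta$. Integration by parts gives $\E[FY_e]=-\E[w_e(\xi_e)(I_h)_e]$. Write $w$ for the matrix with entries $w_e(\xi_e)$. By Bessel's inequality,
\[
\E F^2\geq c\delta^2\|\E[wI_h]\|_F^2.
\]
The matrix $\E I_h$ has the margins of $h$, so $\|\E I_h\|_F\geq\|h\|_*$. By Cauchy--Schwarz and Lemma~\ref{lem:currents},
\[
\|\E[(1-w)I_h]\|_F^2\leq2K\delta\,\E\|I_h\|_F^2\leq C\delta\|h\|_*^2.
\]
Choosing $\delta$ to be a small constant proves~\eqref{eq:variance}.

For~\eqref{eq:pointwise}, take $f=\delta_i-1/N$. Then $\|f\|_{-1}^2\asymp N^{-1}\sum_{t\neq0}|t|^{-2}$, where $t$ ranges over the frequencies of $\T$. This is of order $L$, $\log L$ and $1$ for $d=1$, $d=2$ and $d\geq3$, respectively. \qed

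\subsection{Proof of Theorem~\ref{thm:rate}}\label{sec:pf-rate}
\textit{Upper bound for $\mathcal{E}$.} Let $n\geq\log N$ and $q=2\log N$. Then $B(e^n)$ covers $\T$, so $\|I_h\|_F\leq e^{K+\Lambda}\|h\|_*$. By~\eqref{eq:pisier} and~\eqref{eq:Lambda},
\begin{equation}\label{eq:increments}
\|u_i-u_{i'}\|_{L^q}^2\leq\frac{C\log N}{n}\big(1+W^{-2}\|\delta_i-\delta_{i'}\|_{-1}^2\big).
\end{equation}
The expected maximum of $N^2$ variables is at most $N^{2/q}=e$ times their largest $L^q$ norm. For $d\geq2$ the bracket in~\eqref{eq:increments} is bounded; when $d=2$ this uses $W^2\asymp n\geq\log N$. Hence $\E\max_{i,i'}|u_i-u_{i'}|\leq C\sqrt{\log N/n}$.

For $d=1$ we have $\|\delta_i-\delta_{i'}\|_{-1}^2\leq|i-i'|$, so the same bound holds for the maximum over pairs with $|i-i'|\leq n^2$. It remains to treat $X_t=u_{n^2t}$ for integers $0\leq t\leq M=\lfloor(N-1)/n^2\rfloor$. Theorem~\ref{thm:variance} gives $\|X_t-X_{t'}\|_{L^4}\leq C\sqrt{|t-t'|/n}$. By dyadic chaining,
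\[
\E\max_t|X_t-X_0|\leq C\sum_{l\geq0:\,2^l\leq M}(M/2^l)^{1/4}\sqrt{2^l/n}\leq C\sqrt{N/n^3}.
\]

Finally,~\eqref{eq:column} shows that
\[
\mathcal{E}\leq\max_{i,i'}|u_i-u_{i'}|+\max_j\Big|\log\sum_i\wA_{i,j}/\mu\Big|.
\]
The last term has expectation at most $C\sqrt{\log N/n}$ by Hoeffding's inequality.

\textit{Lower bound for $\mathcal{E}$.} Here $n$ is arbitrary. The row equations give $\mathcal{E}\geq\log(\sum_j\wA_{i,j}/\mu)$ for every $i$. Split a row into $m\leq n$ groups of at least $n/(2m)$ entries each. Each centered group sum has variance at least $cn/m$ and bounded kurtosis. It therefore exceeds $c\sqrt{n/m}$ with probability at least some constant $c_0\in(0,1)$. So the row sum exceeds $\mu+c\sqrt{nm}$ with probability at least $c_0^m$.

Choose $m\asymp\min(n,\log N)$ with $c_0^m\geq c_0/N$. The rows are independent and $\mu\asymp n$, so
\[
\Pr\big\{\mathcal{E}\geq c\min(1,\sqrt{\log N/n})\big\}\geq c.
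\]
Also $\mathcal{E}\geq|u_0|/2$. When $d=1$, Theorem~\ref{thm:variance} and the Paley--Zygmund inequality therefore give $\Pr\{\mathcal{E}\geq c\sqrt{N/n^3}\}\geq c$. This proves the first part of~\eqref{eq:rate} and both thresholds.

\textit{Operator norm.} Let $n\geq\log N$, and write $\wP-P=(\wA-A)/\mu+(p-\hat p)/n$. A matrix with independent, centered, uniformly bounded entries, at most $n$ of them nonzero in each row and column, has expected norm $\mathcal{O}(\sqrt n+\sqrt{\log N})$~\cite{bvh}. This handles the first term.

Let $X_k$ be the Frobenius norm of the part of $p-\hat p$ in the rows $i\sim k$. Applying Cauchy--Schwarz in each row gives $\|p-\hat p\|_2\leq\max_kX_k$. We have $\E X_k\leq C\sqrt n$ by Lemma~\ref{lem:currents}, and $\|\nabla_\xi X_k\|_F\leq Ce^\Lambda$ by Lemma~\ref{lem:diff}. Using~\eqref{eq:pisier} with $q=2\log N$, we get $\E\max_kX_k\leq C(\sqrt n+\sqrt{\log N})\leq C\sqrt n$. \qed

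\subsection{Proof of Theorem~\ref{thm:infinite}}\label{sec:pf-infinite}
From now on, constants may depend on $W$ and on the laws of the entries. Let $\tau_x$ be the shift $(\tau_x\xi)_{i,j}=\xi_{i+x,j+x}$, and let $T_r$ denote truncation of real numbers to $[-r,r]$. A superscript indicates the side of the torus.

\textit{Comparing two scalings.} Let $P'$ and $P''$ be doubly-stochastic band matrices on $\Z^d$ such that $\log(P'_{i,j}/P''_{i,j})=\phi_i-\phi'_j$ for $i\in B(2r)$, where $r\geq8$. We claim that
\begin{equation}\label{eq:compare}
\sum_{i\in B(r)}\sum_{j\sim i}(P'_{i,j}-P''_{i,j})^2\leq C\sum_{i\in B(2r)}\min(1,|\phi_i|/r).
\end{equation}
Apply~\eqref{eq:cutoff} to $Z=P'-P''$ and the functions $T_r\phi$, $T_r\phi'$. Its right side is bounded by the right side of~\eqref{eq:compare}, and every term on its left side is nonnegative. If $|\phi_i|\leq r-1$, then
\[
|T_r\phi_i-T_r\phi'_j|\geq\min(1,|\phi_i-\phi'_j|)\geq|Z_{i,j}|,
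\]
because the entries lie in $(0,1]$. Each remaining row contributes at most $2\leq C\min(1,|\phi_i|/r)$ to the left side of~\eqref{eq:compare}. This proves the claim.

\textit{Convergence of the scaled matrix.} Theorem~\ref{thm:variance} gives $\E(u_i-u_0)^2\leq C|i|_1$ on every torus. Let $\ell$ be large, $r=\ell/(10W)$, and $L\geq4\ell$. Apply~\eqref{eq:compare} to $\wP^L$ and $\wP^\ell$ with $\phi_i=(u^L_i-u^L_0)-(u^\ell_i-u^\ell_0)$. For each $s\in S$ this gives
\[
\frac1{|B(r)|}\sum_{x\in B(r)}\E\big(\wP^L_{x,x+s}-\wP^\ell_{x,x+s}\big)^2\leq C\ell^{-1/2}.
\]
Put $Z_\ell=|B(r)|^{-1}\sum_{x\in B(r)}\wP^\ell_{x,x+s}\circ\tau_{-x}$. Translation invariance on the larger torus and Jensen's inequality give $\E(\wP^L_{0,s}-Z_\ell)^2\leq C\ell^{-1/2}$. Since $Z_\ell$ does not depend on $L$, the sequence $p^L_{0,s}=n\wP^L_{0,s}$ is Cauchy in $L^2$. Call its limit $\pi_s$. Translating the last bound shows that $p^L_{x,x+s}\to\pi_s\circ\tau_x$ for every $x$.

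By Theorem~\ref{thm:entries}, $1/\pi_s$ has all moments, and $1/p^L_e$ and $\eta^L_e$ converge in every $L^q$. The differences $u^L_i-u^L_0$ are fixed finite signed sums of entries of $\eta^L$, so they converge in every $L^q$ to limits $\omega_i$. Thus $P^\infty_{x,x+s}=n^{-1}\pi_s\circ\tau_x$ is a doubly-stochastic scaling of the infinite matrix, with row factors $e^{\omega_i}$.

\textit{Existence for $d\geq3$.} For fixed $r$, the variable $u^L_x-u^L_{x+B(r)}$ converges in $L^2$ to $X_r\circ\tau_x$ for some function $X_r$ of $\xi$. Let $\hat\nu_r$ be the Fourier transform of the uniform distribution on $B(r)$. By Theorem~\ref{thm:variance},
\[
\limsup_{L\to\infty}\E\big(u^L_{x+B(r)}\big)^2\leq C\int_{[-\pi,\pi]^d}\frac{|\hat\nu_r(t)|^2}{|t|^2}\,dt.
\]
For $d\geq3$ the integral tends to $0$ as $r\to\infty$, by dominated convergence. Hence $X_r$ converges in $L^2$ to some $X$, and $u^L_x\to X\circ\tau_x$. The same holds for $v^L_x=\eta^L_{x,x}-u^L_x$ with another limit function. These limits give stationary scaling factors.

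\textit{Uniqueness, and nonexistence for $d\leq2$.} Let $(\mathbf{x}',\mathbf{y}')$ be stationary scaling factors with scaled matrix $P'$. Apply~\eqref{eq:compare} to $P'$ and $P^\infty$ with $\phi_i=\log x'_i-\omega_i$. By stationarity,
\[
\E\sum_j(P'_{0,j}-P^\infty_{0,j})^2\leq Cr^{-1/2}+C\,\E\min(1,|\log x'_0|/r).
\]
The right side tends to $0$ as $r\to\infty$, so $P'=P^\infty$. It follows that $\omega_i=\log x'_i-\log x'_0$, and the family $(\omega_i)$ is tight.

On the other hand, Theorem~\ref{thm:variance} gives $\E\omega_i^4\leq C(\E\omega_i^2)^2$ and
\[
\E\omega_i^2\geq c\int_{[-\pi,\pi]^d}\frac{1-\cos(t\cdot i)}{|t|^2}\,dt.
\]
For $d\leq2$ this integral tends to infinity with $|i|$. The Paley--Zygmund inequality then contradicts tightness. \qed

\subsection{Lemmas supporting the proof of Theorem~\ref{thm:clt}}\label{sec:homog}
A random variable is \textit{local} if it is a bounded function of finitely many $\xi_e$. A \textit{field} is a family $\theta=(\theta_s)_{s\in S}$ of functions of $\xi$. We identify it with the infinite band matrix $\theta_{x,x+s}=\theta_s\circ\tau_x$.

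Let $\mathcal{H}$ and $\mathcal{H}'$ be the Hilbert spaces of fields with squared norms $\E\sum_s\pi_s\theta_s^2$ and $\E\sum_s\theta_s^2/\pi_s$. They are dual under the pairing $\E\sum_s\theta_s\theta'_s$. Both contain the bounded fields and embed continuously in $L^1$. Let $\mathcal{H}_0$ be the closure in $\mathcal{H}$ of the fields $(X+Y\circ\tau_s)_s$ with $X,Y$ local.

For $z\in\R^d$, let $\theta^z$ be the element of least norm in $(z\cdot s)_s+\mathcal{H}_0$, and put $\Phi^z=\pi\theta^z\in\mathcal{H}'$. Both are linear in $z$. Since $\theta^z\perp\mathcal{H}_0$, the matrix $\Phi^z$ has zero margins. Define a symmetric matrix $\mathbf{a}$ by
\begin{equation}\label{eq:a}
z\cdot\mathbf{a}z'=\langle\theta^z,\theta^{z'}\rangle_{\mathcal{H}}=\sum_s(z'\cdot s)\,\E\Phi^z_s.
\end{equation}
The difference $\E\theta^z_s-z\cdot s$ does not depend on $s$. So $\theta^z\neq0$ for $z\neq0$, and $\mathbf{a}$ is positive definite. We write $\theta^k,\Phi^k$ when $z=e_k$.

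A \textit{circulation field} is a field whose matrix has entries $\sum_x(X\circ\tau_x)\Gamma_{i-x,j-x}$, where $X$ is local and $\Gamma$ is a deterministic, finitely supported band matrix with zero margins.

\begin{lem}[Approximation by circulations]\label{lem:circ}
The field $\Phi^z-\E\Phi^z$ lies in the closed span in $\mathcal{H}'$ of the circulation fields.
\end{lem}
\begin{proof}
Let $\theta\in\mathcal{H}$ annihilate all circulation fields. By duality it suffices to show that $\E\sum_s(\theta_s-\E\theta_s)\Phi^z_s=0$.

The pairing of $\theta$ with the circulation field above is $\E[X\langle\Gamma,\theta\rangle]$. Hence $\langle\Gamma,\theta\rangle=0$ almost surely for every $\Gamma$. The same then holds for $\theta-\E\theta$, so we may assume $\E\theta=0$. Taking $\Gamma$ to alternate in sign along cycles of the bipartite graph of the band shows that $\theta_{i,j}=\phi_i-\phi'_j$, where we may take $\phi_0=0$. The increments of $\phi$ are stationary, integrable and centered. Each $\tau_{e_k}$ is ergodic, so the $L^1$ ergodic theorem in each coordinate direction gives $\max_{i\in B(2r)}\E|\phi_i|=o(r)$.

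Apply~\eqref{eq:cutoff} to $\Phi^z$, $T_r\phi$ and $T_r\phi'$, and take expectations. The right side is at most
\[
C\sum_{i\in B(2r)}\sum_{j\sim i}\E\big[|\Phi^z_{i,j}|\min(1,|\phi_i|/r)\big]=o(r^d)
\]
in absolute value, by uniform integrability. On the left, $T_r\phi_i-T_r\phi'_j$ is bounded by $|\theta_{i,j}|$ and equals $\theta_{i,j}$ with probability $1-o(1)$, uniformly in $i\in B(2r)$. Since $\theta_s\Phi^z_s$ is integrable, the left side is $(\sum_j\chi_j)\,\E\sum_s\theta_s\Phi^z_s+o(r^d)$. Divide by $r^d$ and let $r\to\infty$.
\end{proof}

Let $f,g$ be as in Theorem~\ref{thm:clt}, normalized so that $\|\nabla g\|_2=1$, and let $F=\langle f,u\rangle$. Fourier expansion gives $\|f\|_{-1}\asymp1$ and $\|\nabla\nabla g\|_2\leq C\|f\|_2\to0$. In the next lemma, shifts of local variables are taken on the torus, which makes sense for large $L$.

\begin{lem}[Local approximation of the gradient]\label{lem:twoscale}
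For every $\varepsilon>0$ there are fields $\hat\Phi^1,\dots,\hat\Phi^d$ with local entries and $\|\hat\Phi^k-\Phi^k\|_{\mathcal{H}'}\leq\varepsilon$ such that
\[
\limsup_{L\to\infty}\E\|\nabla_\xi F-\hat I\|_F^2\leq C\varepsilon^2,\qquad\text{where}\quad\hat I_{x,x+s}=\sum_k\partial_kg(x)\,\hat\Phi^k_s\circ\tau_x.
\]
\end{lem}
\begin{proof}
By Lemma~\ref{lem:circ}, we can take $\hat\Phi^k$ to be $\E\Phi^k$ plus a finite sum of circulation fields. Choose also $\hat\theta^k_s=s_k+X^k+Y^k\circ\tau_s$, with $X^k,Y^k$ local, within $\varepsilon$ of $\theta^k$ in $\mathcal{H}$. For band matrices on $\T$, write $Z\approx Z'$ if $|Z-Z'|$ is bounded entrywise by a deterministic matrix of Frobenius norm at most $C_\varepsilon\|\nabla\nabla g\|_2$.

The matrix
\[
G_{i,j}=g(j)-g(i)+\sum_k\big(\partial_kg(i)\,X^k\circ\tau_i+\partial_kg(j)\,Y^k\circ\tau_j\big)
\]
belongs to $\mathcal{G}$, and $G_{x,x+s}\approx\sum_k\partial_kg(x)\,\hat\theta^k_s\circ\tau_x$.

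We next build a matrix $h\approx\hat I$ with row sums $-f$ and zero column sums. Start with the entries $\sum_k\partial_kg(x+s)\,\E\Phi^k_s$ at $(x,x+s)$. The column sums vanish because $\sum_s\E\Phi^k_s=0$. Telescoping along a lattice path from $0$ to $s$ gives
\[
\partial_kg(\cdot+s)-\partial_kg=-\sum_l\partial_l^*(s_l\,\partial_kg+\rho_{k,l,s}),\qquad\|\rho_{k,l,s}\|_2\leq C\|\nabla\nabla g\|_2.
\]
By~\eqref{eq:a}, the row sums are therefore $-f-\nabla^*\rho$ for a deterministic vector field $\rho$ with $\|\rho\|_2\leq C\|\nabla\nabla g\|_2$. For all $y$ and $l$, add $\rho_l(y)$ at $(y+e_l,y)$ and $-\rho_l(y)$ at $(y,y)$. This corrects the row sums and keeps the column sums. Finally, for each circulation field $(X,\Gamma)$ in $\hat\Phi^k$, add $\sum_x\partial_kg(x)(X\circ\tau_x)\Gamma_{i-x,j-x}$, which has zero margins. The result is the required $h$.

Although $h$ is random, its margins are not, so $\nabla_\xi F=I_h$ by Lemma~\ref{lem:diff}. Using~\eqref{eq:pyth}, the bounds $p\leq n$ and $\E[1/p_e]\leq C$, and translation invariance, we get
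\[
\E\|I_h-h\|_F^2\leq n\,\E\sum\frac{(h-pG)^2}{p}\leq o(1)+C\sum_k\E\sum_s\frac{(\hat\Phi^k_s-p_{0,s}\hat\theta^k_s)^2}{p_{0,s}}.
\]
By Section~\ref{sec:pf-infinite}, the last expectation tends to $\|\hat\Phi^k-\pi\hat\theta^k\|_{\mathcal{H}'}^2\leq4\varepsilon^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{sec:pf-clt}
\textit{A martingale decomposition.} Order the entries $e=(x,x+s)$ of the infinite matrix lexicographically in $(x,s)$, and let $\mathcal{F}_e=\sigma(\xi_{e'}:e'\leq e)$. For $X\in L^2$, take the antiderivative of $X$ in $\xi_e$ that has mean zero in $\xi_e$, and let $\mathcal{T}_eX$ be its conditional expectation given $\mathcal{F}_e$.

The density bounds give $\|\mathcal{T}_eX\|_{L^q}\leq C\|X\|_{L^q}$ for $q=2$ and $q=\infty$. The operators preserve locality and are compatible with shifts. Each $\mathcal{T}_eX$ is a martingale difference, so the ranges of different $\mathcal{T}_e$ are orthogonal. Since $\E F=0$, the Doob decomposition of $F$ reads
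\begin{equation}\label{eq:doob}
F=\sum_{x\in Q_L}\sum_{s\in S}\mathcal{T}_{(x,x+s)}\frac{\partial F}{\partial\xi_{x,x+s}}.
\end{equation}

\textit{The covariance.} Define $m=(m^1,\dots,m^d)$ and $\Sigma$ by
\[
m^k=\sum_s\mathcal{T}_{(0,s)}\Phi^k_s,\qquad\qquad\Sigma=\E[mm^{\mathsf{T}}].
\]
This makes sense because $\mathcal{H}'\subset L^2$. Suppose $z\cdot\Sigma z=0$. By orthogonality, $\mathcal{T}_{(0,s)}\Phi^z_s=0$ for each $s$. Conditioning on $\xi_{0,s}$ and differentiating gives $\E[\Phi^z_s\mid\xi_{0,s}]=0$. So $z\cdot\mathbf{a}z=0$ by~\eqref{eq:a}, and $z=0$. Thus $\Sigma$ is positive definite and $\sigma(f)\asymp1$.

\textit{Convergence.} The probability measure $|\nabla g(x)|^2$ on $\T$ changes by $o(1)$ in total variation under any fixed translation, since $\|\nabla\nabla g\|_2\to0$. A point, or a slab of fixed width, has arbitrarily many disjoint translates when $L$ is large. Hence $\max_x|\nabla g(x)|\to0$, and the mass within any fixed distance of the boundary of $Q_L$ tends to $0$.

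Fix a small $\varepsilon$, and define $\hat m$ like $m$, using the fields of Lemma~\ref{lem:twoscale}. Then $\hat m$ is local and $\|\hat m-m\|_{L^2}\leq C\varepsilon$. For $x$ outside a boundary layer of fixed width,
\[
\sum_s\mathcal{T}_{(x,x+s)}\hat I_{x,x+s}=\nabla g(x)\cdot\hat m\circ\tau_x.
\]
By orthogonality, the boundary layer contributes $o(1)$ in $L^2$ to the sum of either side over $x$. So~\eqref{eq:doob} and Lemma~\ref{lem:twoscale} give
\[
\limsup_{L\to\infty}\|F-\hat F\|_{L^2}\leq C\varepsilon,\qquad\qquad\hat F=\sum_{x\in Q_L}\nabla g(x)\cdot\hat m\circ\tau_x.
\]

The terms of $\hat F$ are centered and orthogonal, so $\E\hat F^2=\sigma(f)^2+\mathcal{O}(\varepsilon)$. They also have a fixed finite range of dependence. For such a sum, normalized to unit variance, the Kolmogorov distance to $\mathcal{N}(0,1)$ is at most a constant, depending on the range, times the sum of the third absolute moments~\cite{cs}. Here this is at most $C_\varepsilon\max_x|\nabla g(x)|$, which tends to $0$. Letting $\varepsilon\to0$ proves convergence in distribution. Convergence of moments follows from Theorem~\ref{thm:variance}.

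\textit{Identically distributed entries.} In this case the model is invariant under signed permutations of the coordinates. The variational problem that defines $\mathbf{a}$ has the same invariance, so $\mathbf{a}$ is a multiple of the identity.

Now take $f_i=L^{-d/2-1}\cos(2\pi k\cdot i/L)$ with $k\in\Z^d\setminus\{0\}$. The variance of $F$ is invariant under signed permutations of $k$. By what we have proved, it converges to a fixed positive multiple of $k\cdot\Sigma k/|k|^4$. So $\Sigma$ has the same invariance, and it too is a multiple of the identity. \qed

\end{document}
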